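# The Capacity of the $(1,\infty)$-RLL Input-Constrained Erasure Channel with a Free Writing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a row of binary cells in which no two adjacent cells may hold ones and each cell is erased independently with probability $\epsilon\in(0,1)$. Sabag, Permuter and Kashyap showed that an encoder that writes from left to right with feedback gains no capacity from a *preview*, that is, from learning whether a cell is erased just before writing it. We ask what happens when the encoder may choose the order of the cells. Each cell is still written once, the order may depend on the message, and the decoder does not see the order. We prove that a preview is then as good as knowing all erasures in advance. Both capacities equal $\epsilon^2\sum_{\ell\ge1}(1-\epsilon)^\ell\log_2F_{\ell+2}$, where $F_\ell$ are the Fibonacci numbers. The proof gives an explicit writing procedure whose output is exactly uniform over the admissible outputs, for every length and every erasure pattern. With a free order and feedback alone, the capacity lies strictly between the left-to-right capacity and this value, and is within $O(\epsilon^2)$ of the latter as $\epsilon\to0$.

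## I. Introduction

The value of state information at an encoder depends on when it arrives. Shannon [1] found the capacity when each state is revealed just before it acts, and Gel'fand and Pinsker [2] found it when all states are revealed in advance. The second capacity is in general larger, memories with defective cells [3] being a standard example. Intermediate models give the encoder a finite look-ahead [4], [5].

A related question arises for the binary erasure channel (BEC) under the $(1,\infty)$-runlength limited (RLL) constraint, which forbids adjacent ones. Sabag, Permuter and Kashyap [6] proved that its feedback capacity is

$$
C^{\rm seq}_\epsilon=\max_{0\le p\le\frac12}\frac{H_b(p)}{p+\frac1{1-\epsilon}}. \tag{1}
$$

They also proved that (1) is unchanged if the encoder learns whether the current symbol will be erased before choosing it. They call this setting non-causal. We call it *preview*, to distinguish it from knowledge of the whole erasure pattern.

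Peled, Sabag and Permuter [7] extended both results to the $(0,k)$ constraints, and showed that a preview can help under the $(2,\infty)$ constraint. Rameshwar and Kashyap [8] found the feedback capacity for all $(d,\infty)$ constraints. Li and Han [9] showed that (1) exceeds the capacity without feedback when $\epsilon$ is small.

In all of these works, the index along which the constraint acts is also the time at which a symbol is sent. In a memory the two can differ: the constraint concerns neighbouring cells, while the cells may be addressed in any order. We therefore keep the channel and the side information of [6], and let the encoder choose which cell to write next. It still cannot inspect a cell without fixing its content for good, so it has no free look-ahead. The decoder sees only the final contents. Thus, unlike in protocol coding [10], the order is not itself a signal.

Our main result is that, with a free order, a preview achieves the capacity of an encoder that knows all erasures in advance. Very little reordering is needed. The encoder sweeps from left to right, and at any time it has left at most one cell behind.

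We also study a free order with feedback alone. Its capacity exceeds (1) for every $\epsilon\in(0,1)$, and it matches full knowledge to first order in $\epsilon$. Nevertheless, it is always strictly smaller than the capacity with a preview. Hence the equivalence of feedback and preview in [6] fails once the order is free.

Section II defines the settings and Section III states the results. Section IV turns capacity into a sampling problem and presents the writing procedure. The procedure is applied with a preview in Section V and with feedback in Section VI. Section VII proves the upper bound for feedback, and Section VIII concludes.

## II. Notation and Problem Definition

Logarithms are to base 2, $H_b$ is the binary entropy function, and $\bar\alpha=1-\alpha$. The integer interval $[i,j]$ is empty if $i>j$. We write $F_0=0$, $F_1=1$, $F_2=1,\dots$ for the Fibonacci numbers and $\phi$ for the golden ratio. We use the convention $\max\emptyset=-1$.

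There are $n$ cells. A *pattern* is a vector $\theta\in\{0,1\}^n$, and $\theta_i$ is the *status* of cell $i$. The cell is *erased* if $\theta_i=1$ and *clean* otherwise. Unless stated otherwise, the statuses are i.i.d. $\mathrm{Ber}(\epsilon)$ with $0<\epsilon<1$. They are always independent of the message. A *run* is a maximal interval of clean cells.

The written word $x^n$ must contain no adjacent ones, erased cells included. The decoder sees $y_i=x_i$ at clean cells and $y_i={?}$ at erased cells. Equivalently, it sees $\theta$ and the set $S$ of clean cells that hold a one.

Let $\mathcal A_\theta$ be the family of all sets of pairwise non-adjacent clean cells, and let $\mu^*_\theta$ be the uniform distribution on it. Its size is

$$
Z(\theta)=\prod_{\text{runs}}F_{\ell+2},
$$

where $\ell$ denotes the length of the run.

**Definition 1.** A *strategy* takes $n$ steps. At each step it selects an unwritten cell, as a function of the statuses of the cells already written, and writes a bit in it.

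- In a *feedback strategy*, the bit is a function of the same statuses.
- In a *preview strategy*, the bit may also depend on the status of the selected cell.
- In a *full-knowledge strategy*, the bit may depend on all of $\theta$.

The resulting word must satisfy the constraint for every $\theta$. An $(n,M)$ *code* consists of a strategy for each of $M$ equiprobable messages and a decoding function of $y^n$.

A rate $R$ is achievable if there are $(n,\lceil2^{nR}\rceil)$ codes whose average error probability tends to zero. The capacities of the three settings are denoted by $C^{\rm free}_\epsilon$, $C^{\rm prev}_\epsilon$ and $C^{\rm full}_\epsilon$, respectively. Imposing the order $1,2,\dots,n$ in either of the first two settings gives the models of [6], with capacity $C^{\rm seq}_\epsilon$. Clearly,

$$
C^{\rm seq}_\epsilon\le C^{\rm free}_\epsilon\le C^{\rm prev}_\epsilon\le C^{\rm full}_\epsilon .
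$$

**Definition 2.** A *target* is a family $\mu=(\mu_\theta)$, where $\mu_\theta$ is a distribution on $\mathcal A_\theta$. A *randomized strategy* is a strategy drawn at random, independently of $\theta$. It *realizes* $\mu$ if $S\sim\mu_\theta$ for every pattern $\theta$.

## III. Main Results

The first theorem solves the preview setting.

**Theorem 1.** *For every $n$, Algorithm 1 in Section IV gives a randomized preview strategy that realizes $\mu^*$. Consequently,*

$$
C^{\rm prev}_\epsilon=C^{\rm full}_\epsilon=\epsilon^2\sum_{\ell=1}^\infty\bar\epsilon^{\,\ell}\log F_{\ell+2}. \tag{2}
$$

The second equality in (2) is an elementary count, and the content of the theorem is the first. The strategy does not depend on the law of the erasures, which gives the following non-asymptotic statement.

**Corollary 1.** *Let $\theta$ have any distribution on $\{0,1\}^n$, and let $P^{\rm prev}(n,M)$ and $P^{\rm full}(n,M)$ be the smallest error probabilities in the two settings. For all integers $M\ge1$ and $k\ge0$,*

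$$
P^{\rm prev}(n,M)\le P^{\rm full}(n,2^kM)+2^{-k}.
$$

The next two theorems concern feedback without a preview.

**Theorem 2.** *For every $\epsilon\in(0,1)$,*

$$
C^{\rm seq}_\epsilon<C^{\rm free}_\epsilon<C^{\rm prev}_\epsilon .
$$

*Moreover, whenever $0<a\le b<1$ and $b\bar a\le\bar b^{\,2}$,*

$$
C^{\rm free}_\epsilon\ge\frac{\bar\epsilon H_b(a)+\epsilon H_b(b)}{a+\frac1{1-\epsilon}} . \tag{3}
$$

The choice $a=b$ in (3) recovers (1). The numerical differences are small. At $\epsilon=\frac12$ we have $C^{\rm seq}_\epsilon\approx0.4057$ and $C^{\rm prev}_\epsilon\approx0.4121$, while $(a,b)=(0.37,0.46)$ gives $C^{\rm free}_\epsilon>0.4105$.

**Theorem 3.** *As $\epsilon\to0$,*

$$
C^{\rm free}_\epsilon=C^{\rm full}_\epsilon-O(\epsilon^2)=\log\phi-\epsilon\log\frac{\sqrt5}{\phi}+O(\epsilon^2).
$$

Table I compares the first-order loss per erasure in the different settings.

**Table I. The constant $c$ in the expansion $\log\phi-c\,\epsilon+O(\epsilon^2)$**

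| Setting | $c$ |
|---|---|
| No feedback [9, Corollary 3.3] | $2/(1+\phi^2)\approx0.5528$ |
| Left to right, with feedback or preview, from (1) | $(\phi/\sqrt5)\log\phi\approx0.5024$ |
| Free order, with feedback or preview | $\log(\sqrt5/\phi)\approx0.4667$ |
| Full knowledge | $\log(\sqrt5/\phi)\approx0.4667$ |

The last theorem shows that a message-dependent order is essential in Theorem 1, and that the result does not extend to all constraints.

**Theorem 4.** *For every $\epsilon\in(0,1)$, the capacity with a preview is strictly smaller than the capacity with full knowledge in each of the following variants.*

1. *The rule that selects the next cell must be the same for all messages.*
2. *The order is free, the alphabet is $\{0,\dots,q-1\}$ with $q\ge32$, and no two adjacent symbols may both be nonzero.*

Theorem 4 is proved in Appendix B.

## IV. Capacity and Sampling

### A. Formulation of the capacity as a sampling problem

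The following lemma is the usual reduction by Shannon strategies [1].

**Lemma 1.** *In each of the three settings, let $H_n$ be the maximum of $\mathbb E\,H(\mu_\theta)$ over the realizable targets of length $n$. The capacity is $\lim_n H_n/n$.*

*Proof.* A code with a uniform message $W$ is a randomized strategy. The pattern is independent of $W$, and $S$ is a function of $(W,\theta)$. Hence $I(W;Y^n)=H(S|\theta)\le H_n$, and Fano's inequality bounds the capacity by $\liminf_n H_n/n$.

Conversely, divide a long row into blocks of $n$ cells, separated by single cells that hold zeros. The blocks form a memoryless channel whose input letters are strategies and whose capacity is $H_n$. So the capacity of the row is at least $H_n/(n+1)$ for every $n$. ∎

With full knowledge, $H_n=\mathbb E\log Z(\theta)$. Away from the ends of the row, a given cell begins a run of length $\ell$ with probability $\epsilon^2\bar\epsilon^{\,\ell}$. This proves the second equality in (2). To prove the first, it suffices to realize $\mu^*$ with a preview.

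The difficulty already appears for $n=2$. If cell 1 is clean, it must hold a one with probability $\frac13$ when cell 2 is clean, and with probability $\frac12$ when cell 2 is erased. This is impossible if cell 1 is always written first.

Instead, we postpone the decision on an event of probability $\frac12-\frac13=\frac16$. On this event we write zero in cell 2, and then write one in cell 1 exactly when cell 2 turned out to be erased. The price is that cell 2 is used up on this event. For general $n$, we must show that the postponed decisions always leave enough probability for the later cells.

### B. The writing procedure

Fix a target $\mu$. For $A\in\mathcal A_\theta$, let

$$
f_\theta(A)=\mu_\theta\{S:\ S\cap[1,\max A]=A\}
$$

be the probability that $S$ begins with $A$. For $j\ge\max A+2$, write $A+j$ for $A\cup\{j\}$. Splitting according to the next element of $S$ gives, for $k\ge\max A$,

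$$
\mu_\theta\{S\cap[1,k]=A\}=f_\theta(A)-\sum_{\substack{j\in[\max A+2,\,k]\\ \theta_j=0}}f_\theta(A+j). \tag{4}
$$

Fix $\theta$, which we now omit from the notation. For $\max A+2\le j\le t\le n$, let $L_t(A+j)$ and $U_t(A+j)$ be the minimum and maximum of $f_{\theta'}(A+j)$ over all patterns $\theta'$ such that

$$
\theta'_j=0,\qquad \theta'_k=\theta_k\ \text{ for all }k\in[1,t]\setminus\{j\}.
$$

Put $\Delta_t=U_t-L_t$ and $L_t(\emptyset)=1$. The intervals $[L_t(A+j),U_t(A+j)]$ are nested as $t$ grows, and they shrink to a point at $t=n$. They can be computed without knowing $\theta_j$. Deciding a random event from such nested bounds is the idea of the series method in random variate generation [11, Ch. IV]. Here, each refinement of the bounds uses up a cell.

For $A\in\mathcal A_\theta$ with $A\subseteq[1,t]$, define

$$
\sigma_t(A)=L_t(A)-\sum_{j=\max A+2}^{t}\big[U_t(A+j)-\theta_jL_t(A+j)\big]. \tag{5}
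$$

For $\max A\le t-1$, define

$$
\omega_t(A)=\begin{cases}\sigma_t(A)&\text{with a preview},\\ \sigma_t(A)-\theta_tL_t(A+t)&\text{with feedback},\end{cases}
$$

where the last term is omitted if $\max A=t-1$.

The procedure has $n$ rounds. After round $t$ it is in one of two kinds of state, where $A$ is the set of clean cells that hold a one so far.

- It is *settled at $A$* if the written cells are exactly $[1,t]$.
- It is *waiting at $(A,j)$* if the written cells are $[1,t]\setminus\{j\}$. In this case all written cells from $j-1$ onwards hold zeros.

> **Algorithm 1 (Writing procedure).** Start settled at $\emptyset$, with $x_0=0$. In round $s=1,\dots,n$, put $t=s-1$ and perform the one step that applies.
>
> 1. *Settled, with $x_t=1$.* Write 0 in cell $s$.
> 2. *Settled at $A$, with $x_t=0$.* Choose one of the following.
>    - With probability $L_s(A+s)/\omega_t(A)$, write 1 in cell $s$. With a preview, write 0 instead if cell $s$ is erased.
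>    - With probability $\Delta_s(A+s)/\omega_t(A)$, skip cell $s$ without selecting it, and wait at $(A,s)$.
>    - Otherwise, write 0 in cell $s$.
> 3. *Waiting at $(A,j)$.* Write 0 in cell $s$, thereby learning $\theta_s$. Then choose one of the following, with all bounds evaluated at $A+j$.
>    - With probability $(L_s-L_t)/\Delta_t$, write 1 in cell $j$.
>    - With probability $(U_t-U_s)/\Delta_t$, write 0 in cell $j$.
>    - Otherwise, keep waiting.

**Lemma 2.** *Suppose that*

$$
\omega_t(A)\ge U_{t+1}\big(A+(t+1)\big) \tag{6}
$$

*for all $\theta$, all $0\le t<n$, and all $A\in\mathcal A_\theta$ with $\max A\le t-1$. Then Algorithm 1 is a randomized strategy of the corresponding setting, and it realizes $\mu$.*

*Proof.* The probabilities in step 2 depend only on $\theta_1,\dots,\theta_t$. Those in step 3 depend only on the statuses in $[1,s]\setminus\{j\}$. In both cases these cells have been written. By (6) and the nesting of the bounds, the probabilities are valid.

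A one is written in step 2 only after a zero, and step 1 follows it with a zero. A one is written in step 3 only between zeros. So the constraint holds.

We show by induction that, after round $t$,

$$
\Pr(\text{settled at }A)=\sigma_t(A),\qquad \Pr(\text{waiting at }(A,j))=\Delta_t(A+j).
$$

This holds for $t=0$. Assume it for $t$, and let $\max A\le t-1$. The procedure can be settled at $A$ with $x_t=1$ only if step 2 has just written a one in an erased cell. This has probability zero with a preview, and $\theta_tL_t(A+t)$ with feedback. Hence step 2 is entered from $A$ with probability $\omega_t(A)$. In particular, states with a zero denominator are never reached.

A wait at $(A,s)$ therefore starts with probability $\Delta_s(A+s)$. An earlier wait at $(A,j)$ is still in progress after round $s$ with probability $\Delta_t-(L_s-L_t)-(U_t-U_s)=\Delta_s$, evaluated at $A+j$. If cell $s$ is clean, the procedure settles at $A+s$ with probability $L_s(A+s)=\sigma_s(A+s)$.

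For $A\subseteq[1,t]$, the probability of being settled at $A$ changes in three ways.

- It gains $L_s(A)-L_t(A)$ from waits at the cell $\max A$ that end with a one.
- For each $j\in[\max A+2,t]$, it gains $(U_t-U_s)+\theta_j(L_s-L_t)$, evaluated at $A+j$. These are the waits at $(A,j)$ that end with a zero or with an erased one.
- If $\max A\le t-1$, it loses $\Delta_s+(1-\theta_s)L_s=U_s-\theta_sL_s$, evaluated at $A+s$, through step 2.

By (5), the total change is $\sigma_s(A)-\sigma_t(A)$, which completes the induction.

Finally, $\Delta_n=0$, so the procedure ends settled, and $\sigma_n(A)=\mu_\theta(A)$ by (4). ∎

## V. Solution for the Preview Setting

### A. A single run

Under the uniform distribution on a run $[1,\ell]$, the probability of beginning with a given admissible set whose maximum is $j$ equals

$$
w(j,\ell)=\frac{F_{\ell-j+1}}{F_{\ell+2}},\qquad j\in\{-1\}\cup[1,\ell].
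$$

Let $\underline w(j,m)$ and $\overline w(j,m)$ be the infimum and supremum of $w(j,\ell)$ over $\ell\ge m$, and put $G_m=F_{m+2}F_{m+3}$.

**Lemma 3.** *For all $m,r\ge0$ and $i\in\{-1\}\cup[1,m-1]$, we have $\overline w(m+1,m+1)=1/F_{m+3}$ and*

$$
\underline w(i,m)-\sum_{j=i+2}^m\overline w(j,m)-\overline w(m+1,m+1)=\frac{F_{i+2}}{G_m}, \tag{7}
$$

$$
F_{r+2}\big[\overline w(r+1,r+1+m)-\underline w(r+1,r+1+m)\big]\le\frac1{G_m}. \tag{8}
$$

The proof is in Appendix A. Identity (7) says that the waits inside a run leave a small surplus of probability. Inequality (8) says that this surplus covers one more wait, at the erased cell just before the run.

### B. An arbitrary pattern

Call a target *run-wise* if the runs are independent and the law on each run depends only on its length and on the pattern to its left. The target $\mu^*$ is run-wise.

Fix $\theta,t,A$ as in Lemma 2, and use the following notation:

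- $i=\max A$;
- $e$ is the last erased cell in $[1,t]$, or $0$ if there is none;
- $m=t-e$;
- $r$ is the number of consecutive clean cells immediately to the left of $e$;
- $\kappa=\mu_\theta\{S\cap[1,e-1]=A\cap[1,e-1]\}$.

Note that $i\ne e$. Suppose that the target is run-wise and $i<e$. Since cell $e$ is known to be erased, $L_t(A)=f_\theta(A)$ and $\Delta_t(A+j)=0$ for $j<e$. Then (4) and (5) give

$$
\sigma_t(A)=\kappa-\Delta_t(A+e)-\sum_{j=e+1}^tU_t(A+j). \tag{9}
$$

Here and below, terms involving $A+e$ are omitted if $i=e-1$.

*Proof of Theorem 1.* We verify (6) for $\mu^*$, with $\omega_t=\sigma_t$. For $j>e$, every pattern $\theta'$ in the definition of the bounds satisfies $f_{\theta'}(A+j)=\kappa\,w(j-e,\ell)$, where $\ell$ is the length of its run that starts at $e+1$. We have $\ell\ge m$, and $\ell\ge m+1$ if $j=t+1$.

If $i>e$, the same formula applies to $f_{\theta'}(A)$. Then (7) gives

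$$
\sigma_t(A)-U_{t+1}\big(A+(t+1)\big)\ge\frac{\kappa F_{i-e+2}}{G_m}>0 .
$$

If $i<e$, then (9), together with (7) for the index $-1$, gives

$$
\sigma_t(A)-U_{t+1}\big(A+(t+1)\big)\ge\frac{\kappa}{G_m}-\Delta_t(A+e).
$$

In the patterns that define $\Delta_t(A+e)$, cell $e$ is clean. It lies at position $r+1$ of a run of some length $\ell\ge r+1+m$, so

$$
f_{\theta'}(A+e)=\kappa F_{r+2}\,w(r+1,\ell). \tag{10}
$$

By (8), $\Delta_t(A+e)\le\kappa/G_m$. Thus (6) holds, and Lemmas 1 and 2 complete the proof. ∎

*Proof of Corollary 1.* Draw the strategies of the $M$ messages independently from the randomized strategy of Theorem 1. Given $\theta$, their outputs are independent and uniform on $\mathcal A_\theta$. Hence some code has error probability at most $\mathbb E\min\{1,M/Z(\theta)\}$.

Put $M'=2^kM$. With full knowledge, at most $Z(\theta)$ messages are decoded correctly under the pattern $\theta$, so $P^{\rm full}(n,M')\ge\mathbb E(1-Z(\theta)/M')^+$. It remains to note that

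$$
\min\{1,M/z\}\le(1-z/M')^++M/M'\qquad(z>0).
$$

This is immediate for $z\le M$ and for $z\ge M'$. In between, it reads $(z-M)/M'\le(z-M)/z$. ∎

## VI. Coding Schemes for the Feedback Setting

Without a preview, a one may land in an erased cell and block the next cell. Condition (6) is then more demanding, and we apply it to two modified targets.

### A. A two-parameter scheme

*Proof of (3) and of the first inequality in Theorem 2.* Define $\mu_\theta$ by generating $S$ from left to right. A clean cell $j$ with $j-1\notin S$ is included with probability $a$ if $j<n$ and cell $j+1$ is clean, and with probability $b$ otherwise.

Condition (6) is trivial for $t=0$. For $t\ge1$, let $g=\mu_\theta\{S\cap[1,t-1]=A\}$, and let $g'$ be the same probability with $\theta_t$ set to zero. Since $f_\theta(A+j)$ depends only on $\theta_1,\dots,\theta_{j+1}$, we have $\Delta_t(A+j)=0$ for $j<t$.

If $\max A=t-1$, then (6) reads $g\ge gb$. Otherwise $\omega_t(A)=g-g'b$, and there are two cases.

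- If $\theta_t=0$, then $g'=g$ and (6) reads $g\bar b\ge g\bar ab$.
- If $\theta_t=1$, then (6) reads $g-g'b\ge gb$. Only the factor contributed by cell $t-1$ can differ between $g$ and $g'$, so $g'\le g\bar a/\bar b$.

Both cases follow from $b\bar a\le\bar b^{\,2}$. Hence the target is realizable with feedback.

Let $z_j=\Pr(j-1\notin S\mid\theta_j=0)$. Then $z_{j+1}=1-\bar\epsilon az_j$, so $z_j\to1/(1+\bar\epsilon a)$. In the chain rule for $H(S|\theta)$, cell $j<n$ contributes $\bar\epsilon z_j[\bar\epsilon H_b(a)+\epsilon H_b(b)]$. Lemma 1 now gives (3).

The maximizer $p$ in (1) lies in $(0,\frac12)$, since the objective vanishes at $0$ and has a negative derivative at $\frac12$. The constraint $b\bar a\le\bar b^{\,2}$ is therefore strict at $a=b=p$. Increasing $b$ slightly makes (3) larger than (1). ∎

### B. Rare erasures

*Proof of Theorem 3.* Let $p_\ell=w(1,\ell)=F_\ell/F_{\ell+2}\in[\frac13,\frac12]$, and put

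$$
\pi_0=\pi_1=\tfrac12,\qquad \pi_r=\min\{p_{r-1},p_r\}\quad(r\ge2).
$$

Define a run-wise target $\nu$ as follows. Given a run, let $r$ be the number of consecutive clean cells immediately to the left of the erased cell that precedes it. A run starting at cell 1 has $r=0$. The first cell of the run belongs to $S$ with probability $\pi_r$. Given this choice, the rest of the run is uniform over the admissible continuations.

**Feasibility.** We verify (6) with feedback, in the notation of Section V-B. First, if $i\le e-2$, then

$$
\Delta_t(A+e)\le\frac\kappa{G_m},\qquad\text{and}\qquad U_t(A+e)\le\kappa\bar\pi_r\ \text{ if }m=0. \tag{11}
$$

Indeed, if $r=0$, cell $e$ begins a run in every relevant pattern $\theta'$. Then $f_{\theta'}(A+e)$ does not depend on $\theta'$ and is at most $\kappa/2$.

If $r\ge1$, put $r'=r-2$ when $e-r\in A$, and $r'=r-1$ otherwise. Cell $e$ lies at position $r'+1$ of the uniform part of its run, so (10) holds with $r'$ in place of $r$. The first bound in (11) follows from (8). For $m=0$ we obtain

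$$
U_t(A+e)\le\kappa F_{r'+2}/F_{r'+3}=\kappa(1-p_{r'+1})\le\kappa\bar\pi_r .
$$

There are now three cases. In the last two, $\theta_t=0$ and so $\omega_t=\sigma_t$.

- Let $m=0$. By (9) and (11), $\omega_t(A)=\kappa-U_t(A+e)\ge\kappa\pi_r$, which is the right side of (6).
- Let $m\ge1$ and $i>e$. The uniform part of the current run begins after $c$ cells, where $c=2$ if $e+1\in A$ and $c=1$ otherwise. Condition (6) follows from (7) with $(i-e-c,\,m-c)$ in place of $(i,m)$.
- Let $m\ge1$ and $i<e$. The term $j=e+1$ in (9) is $\kappa\pi_r$. Apply (7), with $(-1,m-1)$ in place of $(i,m)$, to the later terms. Together with (11), this gives
$$
\sigma_t(A)-U_{t+1}\big(A+(t+1)\big)\ge\frac{\kappa\bar\pi_r}{G_{m-1}}-\frac\kappa{G_m}\ge0,
$$
because $\bar\pi_r\ge\frac12$ and $G_m\ge2G_{m-1}$.

**Rate analysis.** The loss $\log Z(\theta)-H(\nu_\theta)=D(\nu_\theta\|\mu^*_\theta)$ is a sum over the runs. A run with parameter $r$ and length $\ell$ contributes $D(\mathrm{Ber}(\pi_r)\|\mathrm{Ber}(p_\ell))$. Both probabilities lie in $[\frac13,\frac12]$, and $p_\ell=\phi^{-2}+O(\phi^{-2\ell})$. So the contribution is at most $K(\phi^{-4r}+\phi^{-4\ell})$ for an absolute constant $K$.

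Apart from at most three runs near the ends of the row, such a run corresponds to an occurrence of $1\,0^r\,1\,0^\ell\,1$ in $\theta$. Therefore

$$
C^{\rm full}_\epsilon-C^{\rm free}_\epsilon\le K\epsilon^3\sum_{r\ge0,\ \ell\ge1}\bar\epsilon^{\,r+\ell}\big(\phi^{-4r}+\phi^{-4\ell}\big)\le\frac{2K\epsilon^2}{1-\phi^{-4}} .
$$

The stated expansion follows on substituting $\log F_{\ell+2}=\ell\log\phi+\log(\phi^2/\sqrt5)+O(\phi^{-2\ell})$ into (2). ∎

## VII. Upper Bound for the Feedback Setting

We first show that a failure to realize $\mu^*$ at a single length already costs capacity.

**Lemma 4.** *In the feedback or preview setting, suppose that $\mu^*$ is not realizable for some length $N$. Then the capacity is smaller than $C^{\rm full}_\epsilon$.*

*Proof.* The realizable targets of length $N$ form a compact set, and every pattern has positive probability. Hence $\mathbb E\,D(\mu_\theta\|\mu^*_\theta)\ge\gamma$ on this set, for some $\gamma>0$.

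Consider a randomized strategy of length $n$ that realizes some $\mu$. Mark $\lfloor(n-1)/(N+1)\rfloor$ disjoint blocks of $N$ cells, each lying between two separating cells. Call a block *isolated* if both of its separating cells are erased. Under $\mu^*_\theta$, the isolated blocks are independent and uniform. Data processing and superadditivity of divergence with respect to a product distribution give

$$
\log Z(\theta)-H(\mu_\theta)\ge\sum_{B\text{ isolated}}D\big(\mu_\theta|_B\,\big\|\,\mu^*_{\theta_B}\big).
$$

Once the statuses outside a block are fixed, the strategy induces a randomized strategy of length $N$ on that block. Each block therefore contributes at least $\epsilon^2\gamma$ in expectation. By Lemma 1, the capacity is at most $C^{\rm full}_\epsilon-\epsilon^2\gamma/(N+1)$. ∎

The next lemma, with Lemma 4 and Theorem 1, completes the proof of Theorem 2. The idea is that an exact feedback strategy would have to locate clean cells inside a long interval before writing anything in that interval. Its last step uses Ramsey's theorem in a way familiar from lower bounds for search problems [12].

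**Lemma 5.** *For all sufficiently large $N$, no randomized feedback strategy of length $N$ realizes $\mu^*$.*

*Proof.* Suppose that one does. We describe a pattern by its set $\Gamma$ of clean cells, and we use the same internal randomness for all patterns. Let $X_c$ be the bit written in cell $c$, whether or not it is erased. The following property is immediate from Definition 1.

> (P) If two patterns differ only inside a set $J$, the two executions agree up to and including the writing of the first cell of $J$ to be selected.

*Step 1: Erased stretches alternate.* Call $c$ *remote* from $\Gamma$ if none of $c-1,c,c+1$ is in $\Gamma$. For such a cell, (P) gives

$$
\Pr\nolimits_\Gamma(X_c=1)=\Pr\nolimits_{\Gamma\cup\{c\}}(X_c=1)=\tfrac12 .
$$

If $c$ and $c+1$ are both remote, then $X_c+X_{c+1}$ is at most 1 and has mean 1. Hence the bits alternate, almost surely, on every interval of remote cells.

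*Step 2: A family of test patterns.* Let $k=10^4$, and call the multiples of 4 *sites*. Choose any $4k$ sites

$$
u_1<v_1<\dots<u_k<v_k<v'_k<u'_k<\dots<v'_1<u'_1 .
$$

Let $\xi_i,\xi'_i$ be independent fair bits. The set $\Gamma$ consists of the chosen sites, the cells $u_i+1$ with $\xi_i=1$, and the cells $u'_i-1$ with $\xi'_i=1$. Define the events

$$
E_i=\{v_i\text{ is written before every cell of }[u_i+2,v_i-2]\},
$$

$$
E'_j=\{v'_j\text{ is written before every cell of }[v'_j+2,u'_j-2]\}.
$$

Suppose that $\xi_i=0$ and that $E_i$ fails, so some $c\in[u_i+2,v_i-2]$ is written before $v_i$. By (P), the bits $X_c$ and $X_{v_i}$ are the same under $\Gamma$ and under $\Gamma\setminus\{v_i\}$. By Step 1, the bits alternate on $[u_i+2,v_i-2]$ under the first pattern, and on $[u_i+2,v_i]$ under the second. Since $v_i-u_i$ is even, $X_{u_i+2}=X_{v_i}$ under $\Gamma$. The input constraint then gives

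$$
X_{u_i+1}\le\mathbf 1\{X_{u_i}=X_{v_i}=0\}. \tag{12}
$$

*Step 3: Inequality (12) must sometimes fail.* Let

$$
T_1=\sum_{i=1}^k\xi_iX_{u_i+1},\qquad T_2=\sum_{i=1}^k(1-\xi_i)\mathbf 1\{X_{u_i}=X_{v_i}=0\},\qquad T_3=\sum_{i=1}^k(2\xi_i-1)X_{u_i+1}.
$$

The first two sums involve only clean cells, whose law is $\mu^*$. Hence $T_1\sim\mathrm{Bin}(k,\frac16)$ and $T_2\sim\mathrm{Bin}(k,\frac18)$.

The bit $X_{u_i+1}$ is written before $\xi_i$ is revealed. Summed in the order of writing, $T_3$ is therefore a martingale, with mean zero and variance at most $k$.

Thus $T=T_1-T_2-T_3$ has mean $k/24$ and standard deviation at most $2\sqrt k$. If no $E_i$ occurs, then (12) gives $T\le0$. By Chebyshev's inequality, this has probability at most $2304/k<\frac14$. The mirror-image argument applies to the events $E'_j$. Consequently, there is a pair $(i,j)$ with

$$
\Pr(E_i\cap E'_j)>\frac1{2k^2}. \tag{13}
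$$

On this event, the first cell of $J=[u_i+2,u'_j-2]$ to be written lies in $[v_i-1,v'_j+1]$.

*Step 4: Moving the inner sites.* Colour each set of $4k$ sites by a pair $(i,j)$ that satisfies (13). By Ramsey's theorem, for large $N$ there is a set of $4k(2k^2+1)$ sites all of whose $4k$-subsets have the same colour $(i,j)$.

Use its $2i-1$ smallest elements as $u_1,v_1,\dots,u_i$, and its $2j-1$ largest elements as $u'_j,\dots,v'_1,u'_1$. Take the inner sites $v_i,\dots,v'_j$, in turn, from each of $2k^2$ disjoint groups of consecutive remaining elements.

All these test patterns have the same interval $J$ and the same distribution outside $J$. By (P), the first cell of $J$ to be written has the same distribution in all of them. By (13), this distribution gives probability greater than $1/(2k^2)$ to each of $2k^2$ disjoint intervals, which is impossible. ∎

## VIII. Conclusions

For the binary $(1,\infty)$-RLL erasure channel with $0<\epsilon<1$, we have shown that

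$$
C^{\rm seq}_\epsilon<C^{\rm free}_\epsilon<C^{\rm prev}_\epsilon=C^{\rm full}_\epsilon .
$$

A preview adds nothing to feedback in the order studied in [6], yet in a free order it replaces all knowledge of the future erasures.

Several questions remain. We have determined $C^{\rm free}_\epsilon$ only to first order in $\epsilon$, and Lemma 5 gives no useful numerical bound on its distance from (2). Our writing procedure is explicit, but the codes built from it use random coding, and we have not given an efficient decoder. Finally, in view of Theorem 4, it would be interesting to know which other constraints admit an exact procedure with a preview. The other RLL constraints and the two-dimensional hard-square constraint are natural candidates.

## Appendix A: Proof of Lemma 3

D'Ocagne's identity $F_xF_{y+1}-F_{x+1}F_y=(-1)^yF_{x-y}$, with $x=\ell+2$ and $y=\ell-j+1$, gives

$$
w(j,\ell)-w(j,\ell+1)=(-1)^{\ell-j}\frac{F_{j+1}}{G_\ell}.
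$$

These differences alternate in sign and do not increase in magnitude. So the extreme values over $\ell\ge m$ are attained at $\ell=m$ and $\ell=m+1$. Writing $\equiv$ for equality of parity, we obtain

$$
\overline w(j,m)=w(j,m+1)+\mathbf 1\{j\equiv m\}\frac{F_{j+1}}{G_m},\qquad
\underline w(j,m)=w(j,m+1)-\mathbf 1\{j\not\equiv m\}\frac{F_{j+1}}{G_m}.
$$

In particular, $\overline w(m+1,m+1)=w(m+1,m+1)=1/F_{m+3}$.

Equation (4), for a run of length $m+1$, gives

$$
w(i,m+1)-\sum_{j=i+2}^{m+1}w(j,m+1)=\frac1{F_{m+3}}=\frac{F_{m+2}}{G_m}.
$$

Hence $G_m$ times the left side of (7) equals

$$
F_{m+2}-\sum_{\substack{j\in[i+2,m]\\ j\equiv m}}F_{j+1}-\mathbf 1\{i\not\equiv m\}F_{i+1}.
$$

The sum telescopes, since $F_{j+1}=F_{j+2}-F_j$. It equals $F_{m+2}-F_{i+2}$ if $i\equiv m$, and $F_{m+2}-F_{i+3}$ otherwise. In both cases the whole expression is $F_{i+2}$, which proves (7).

The left side of (8) equals $F_{r+2}^2/(F_{r+m+3}F_{r+m+4})$. For $x,y\ge1$ we have $F_{x+y-1}=F_xF_y+F_{x-1}F_{y-1}\ge F_xF_y$. Therefore $F_{r+m+3}\ge F_{r+2}F_{m+2}$ and $F_{r+m+4}\ge F_{r+2}F_{m+3}$, and (8) follows. ∎

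## Appendix B: Proof of Theorem 4

*Part 1.* We repeat the proof of Lemma 4 with $N=2$. Once the statuses outside a block are fixed, the same cell of the block is written first for all messages. The law of its bit does not depend on the status of the other cell. The targets of length 2 in which one of the two cells has this property form a compact set. This set does not contain $\mu^*$, under which a clean cell holds a one with probability $\frac13$ or $\frac12$, according to the status of its neighbour. The rest of the proof is unchanged.

*Part 2.* Lemmas 1 and 4 hold with the same proofs, with $\mu^*_\theta$ uniform on the admissible $q$-ary words on the clean cells. Suppose that a randomized preview strategy of length 5 realizes $\mu^*$.

Let $\alpha_v$ be the probability that it selects cell $v$ first and, if $v$ is clean, writes a nonzero symbol. Let $\beta_v$ be the corresponding probability for the symbol zero. These ten numbers sum to one and do not depend on the pattern. We bound them using three kinds of pattern.

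- If only cell $v$ is clean, it holds zero with probability $1/q$. Hence $\beta_v\le1/q$ for every $v$.
- If only $v-1,v,v+1$ are clean, cell $v$ is nonzero with probability $(q-1)/(q^2+q-1)$. Hence $\alpha_v<1/q$ for $v=2,3,4$.
- If only cell 3 is erased, cells 1 and 5 both hold zero with probability $\big(q/(2q-1)\big)^2>\frac14$. Hence $\alpha_1+\alpha_5<\frac34$.

Adding these bounds gives $1<\frac34+\frac8q$, which is false for $q\ge32$. ∎
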